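\documentclass{article}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{times}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{Routing First and Packing Second Is Suboptimal for the Random Euclidean Traveling Thief Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The traveling thief problem (TTP) was built on the premise that its routing and packing components cannot be solved one after the other. We prove this for random instances. The $n$ cities are uniform in a square, and each holds a fixed number of independent, identically distributed, bounded items whose weight takes at least three values. Capacity and distances are scaled so that profit and travel cost are of order $n$. For every positive renting rate, every capacity ratio and all speeds $v_{max}>v_{min}>0$, there is a $\delta>0$ such that the following holds with high probability. The best of $e^{\delta n}$ routes chosen from the map alone misses the optimum by $\delta n$, even if each route is packed optimally. So does every route that is at most $1+\delta$ times as long as a shortest tour, however it is chosen. The loss is a constant fraction of the optimal gain over the baseline travel cost. In contrast, for every fixed $\epsilon>0$, an algorithm that treats both components together has expected loss at most $\epsilon n$ for large $n$ and runs in linear expected time.
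\end{abstract}

\section{Introduction}
Many planning tasks consist of several optimisation problems that are well understood in isolation. The traveling thief problem (TTP)~\cite{Bonyadi} is a standard model of this situation. A vehicle visits a set of cities and collects items, it slows down as its load grows, and rent is paid for the travel time. The problem was proposed to show that good solutions for the traveling salesperson problem (TSP) and for the knapsack problem need not combine into a good overall solution. This interdependence has been supported by small examples, by the non-separable form of the objective and by experiments~\cite{Bonyadi,Mei}.

Nevertheless, successful heuristics often compute one or many short tours and then select items along them~\cite{Benchmark,Faulkner}. The second step, packing while traveling (PWT), is well under control. Neumann, Polyakovskiy, Skutella, Stougie and Wu~\cite{PWT} solve it by dynamic programming and give a fully polynomial time approximation scheme for the gain over the cost of traveling empty. It is therefore natural to ask whether a perfect TSP solver followed by a perfect PWT solver is nearly optimal on large typical instances. If it were, the interaction that motivates the TTP would be a lower order effect.

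Approximation results that include the choice of the route concern the worst case. For a fixed packing, constant factors are known for linear costs~\cite{Bossek} and for monotone costs on stars~\cite{EubeA}. Eube et al.~\cite{EubeB} compute a $(9+\epsilon,9+\epsilon)$-approximate Pareto set for profit and time in any metric. For random points, the TSP is governed by the theorem of Beardwood, Halton and Hammersley~\cite{BHH}, and the minimum latency has been estimated up to constant factors~\cite{BJJ}. Closest in spirit to our question are two separation results. Frieze and Pegden~\cite{FP} separate the TSP constant from those of several relaxations. Mathieu and Zhou~\cite{MZ} show that cutting a shortest tour into vehicle routes is not asymptotically optimal when the capacity is $\sqrt n$. We know of no such result for the TTP.

We answer the question in the negative for uniformly random cities in a square with independent, identically distributed, bounded items whose weight takes at least three values. The result holds for every smooth convex cost function with positive slope, which includes every positive renting rate and every speed ratio above one. With high probability, a constant fraction of the optimal gain is lost by the best of exponentially many routes chosen without looking at the items, and by all nearly shortest routes (Theorem~\ref{thm:main}). A nearly optimal thief must thus make a detour of linear length. The loss can be avoided in linear expected time by a partitioning algorithm (Theorem~\ref{thm:limit}). The constant that our proof gives is very small in general, and we do not estimate it. For suitable parameters, however, almost the whole gain is lost (Proposition~\ref{prop:large}).

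The difficult case is weak interaction, for example a speed ratio close to one. The weight in a region of side $D$ fluctuates by order $D$, so postponing a heavy region gains a small multiple of $D$. Cutting the tour along the boundary of the region also costs order $D$, with a constant that is not small. The same balance makes the plane the critical case for magnets in a random field~\cite{IM,AW}. We overcome it by cutting the tour along short chords of the polygon that it encloses. This shows that two sweeps over the map beat one. A route chosen from the map alone may itself sweep several times, so a second argument is needed. We show that early and late visits close to each other produce near-ties between solutions, and that knowing the items breaks these ties at a profit.

Section~\ref{sec:problem} gives the model and the main theorem, and Section~\ref{sec:partition} the partitioning algorithm. Section~\ref{sec:sweeps} compares one sweep with two. Sections~\ref{sec:blind} and~\ref{sec:short} prove the two parts of the main theorem, and Section~\ref{sec:conclusion} concludes.

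\section{Problem Statement}\label{sec:problem}
Fix an integer $k\ge1$, a number $c>0$, a distribution $\mu$ of pairs $(p,w)\in(0,1]^2$ and a function $f\colon[0,c]\to(0,\infty)$. We assume throughout:
\begin{itemize}
\item[(A1)] $f$ is convex and twice continuously differentiable, and $f'(0)>0$.
\item[(A2)] Under $\mu$, the weight $w$ is not concentrated on one or two values.
\end{itemize}
An instance has a depot at the origin and $n$ independent uniform cities $x_1,\dots,x_n$ in $[0,\sqrt n]^2$. Each city holds $k$ items, whose profits and weights are drawn from $\mu$ independently of everything else. The capacity is $cn$. A \emph{route} $\pi$ starts at the depot, visits every city and returns. Let $d_t$ be the length of the edge leaving stop $t$, where the depot is stop $0$. For a set $S$ of items within the capacity, let $W_t$ be the weight carried on this edge and $P(S)$ the total profit. The benefit is
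$$B(\pi,S)=P(S)-\sum_{t\ge 0} f(W_t/n)\,d_t .$$
The usual TTP with renting rate $R>0$ and speeds $v_{max}>v_{min}>0$ is the case
\begin{equation}\label{eq:speed}
f(y)=\frac{R}{v_{max}-(v_{max}-v_{min})\,y/c}.
\end{equation}
Profit and weight may be discrete and arbitrarily correlated. Some assumption like (A2) is needed, because with identical items the map determines the instance.

Let $B(\pi)=\max_S B(\pi,S)$ be the optimum of PWT on $\pi$, and let $\OPT=\max_\pi B(\pi)$. Let $L^*$ be the length of a shortest route. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{thm:main}
Under (A1) and (A2) there is a $\delta=\delta(k,c,\mu,f)>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $\mathcal R$ be a set of at most $e^{\delta n}$ routes that depends only on the positions of the cities and on independent random choices. Then w.h.p.\ $B(\pi)\le \OPT-\delta n$ for all $\pi\in\mathcal R$.
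\item[(b)] W.h.p.\ $B(\pi)\le\OPT-\delta n$ for all routes $\pi$ of length at most $(1+\delta)L^*$.
\end{itemize}
\end{theorem}

Following~\cite{PWT}, we measure the \emph{gain} of a solution against the baseline $-f(0)L^*$ of traveling empty. The optimal gain is at most $kn$, so these routes lose at least a $\delta/k$ fraction of it.

We use four standard tools. Here $C$ denotes constants that depend only on $k,c,\mu,f$, and $L(Y)$ is the length of a shortest closed tour through $Y$. The \emph{boxes} of side $N$ are the $T=\lfloor\sqrt n/N\rfloor^2$ squares of the grid $N\mathbb Z^2$ that lie in $[0,\sqrt n]^2$. We freely describe solutions by closed walks, since shortcutting between the visits at which cities are served does not increase the cost.

\begin{itemize}
\item[(T1)] If $Y$ lies in a square of side $N$, then $L(Y)\le CN\sqrt{|Y|}$. If $Y$ is a Poisson process of intensity one in this square, then $L(Y)/N^2$ converges in $L^1$ to a constant $\beta>0$ as $N\to\infty$~\cite{BHH,Steele}.

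\item[(T2)] A path that visits the set $Y$ of cities of a box and ends at the depot has length at least $L(Y)-9N$ inside the box. Indeed, extend its start to the boundary if necessary, add the boundary, and double parts of the boundary to obtain a connected Eulerian graph. Summing over the boxes of a large square gives $\E L(Y)\le\beta N^2+9N$ for Poisson $Y$.

\item[(T3)] For fixed $\alpha>0$, w.h.p.\ every path through at least $\alpha n$ cities has length at least $\alpha^{3/2}n/8$. Indeed, by Chebyshev's inequality for the number of close pairs, w.h.p.\ at most $\alpha n/2$ cities have another city within distance $\sqrt{\alpha/(4\pi)}$.

\item[(T4)] Keep the parameter $n$ in the capacity and the cost fixed. Adding $j$ cities changes $\OPT$ by at most $kj+C\sqrt{jn}$, since they can be visited at the start. Adding one city at distance $\ell$ from an existing stop changes it by at most $k+C\ell$.
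\end{itemize}

By (T4) and the Efron--Stein inequality~\cite{BLM}, $\OPT$ has variance $O(n)$. Also by (T4), $\E\,\OPT$ changes by $o(n)$ if the cities are replaced by a Poisson process of intensity one, either on the whole square or on the union of the boxes of a fixed side $N$. We call the latter the \emph{Poisson model}. Statement (T3) holds there too. In this model we disregard the event that there are more than $2n$ cities, whose contribution to all expectations below is exponentially small.

\section{A Partitioning Algorithm}\label{sec:partition}
We adapt Karp's partitioning algorithm~\cite{Karp}. Fix a large integer $n_0$ and use boxes of side $\sqrt{n_0}$. Treat each box as an instance with parameter $n_0$ and a depot at its lower left corner. Solve it exactly by dynamic programming over the visited cities, the packed items and the current city.

Let $M=\lceil n_0^{1/4}\rceil$. Cut each of these solutions into $M$ stages. Stage $s$ consists of the edges with load in $((s-1)cn_0/M,\,scn_0/M]$, together with the items packed at their starting points; load zero belongs to stage $1$. The vehicle first visits the cities outside the boxes and packs nothing. For $s=1,\dots,M$, it then goes through the boxes in snake order and performs stage $s$ in each.

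\begin{theorem}\label{thm:limit}
There is a constant $z^*$ such that $\OPT/n\to z^*$ in probability and in mean. For every $\epsilon>0$ there is an $n_0$ such that the algorithm has expected benefit at least $\E\,\OPT-\epsilon n$ for large $n$. It uses $O(n)$ real operations and evaluations of $f$ in expectation.
\end{theorem}

\begin{proof}
During stage $s$ the total load is at most $scn/M$. The solution is therefore feasible, and each edge costs at most $C/M$ more per unit length than in its own box. The optimal route of a box has expected length at most $Cn_0$, by comparison with an empty shortest tour. Moving between boxes costs at most $CM\sqrt{n_0}$ per box, and the remaining cities cost $o(n)$.

The cities in a box converge to a Poisson process. Let $z(n_0)$ be the expected optimum of the Poisson instance with parameter $n_0$, divided by $n_0$. The expected benefit of the algorithm is then at least $(z(n_0)-Cn_0^{-1/4}-o(1))n$. As $\E\,\OPT/n=z(n)+o(1)$, we get $\liminf z\ge\limsup z$. This proves the existence of $z^*$ and the guarantee, and the variance bound gives the convergence. A box with $j$ cities takes time $2^{O(j)}$, which has bounded expectation.
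\end{proof}

\section{Two Sweeps Are Better Than One}\label{sec:sweeps}
For $a\ge0$ let
$$\Pi(a)=\max\{k\,\E[p\phi] : k\,\E[w\phi]\le a,\ \phi=\phi(p,w)\in[0,1]\}$$
be the best expected profit of a city at expected weight at most $a$. The function $\Pi$ is continuous, concave and nondecreasing, it vanishes at $0$, and it is constant beyond $k\E w$. Consider a vehicle that finishes one region before entering the next, and that collects weight $a(u)$ per city after a fraction $u$ of the cities. This leads to the \emph{single sweep value}
$$z_0=\sup\Big\{\int_0^1\big(\Pi(a(u))-\beta f(y(u))\big)du \;:\; a\ge0,\ y(u)=\int_0^u a,\ y(1)\le c\Big\}.$$
Truncating $a$ at $k\E w$ and rearranging it increasingly does not lower the value. By Helly's selection theorem, the supremum is thus attained by a nondecreasing $a\le k\E w$. This maximiser is not almost everywhere zero, because a constant positive rate on $[1-\eta,1]$ earns order $\eta$ at an additional cost of $O(\eta^2)$. The aim of this section is to show $z^*>z_0$.

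\subsection{Splitting a shortest tour}
We look for many groups of cities that can be assigned freely to either of two tours. A group $Y_l$ will be worth order $\sqrt{|Y_l|}$.

\begin{lemma}\label{lem:split}
For every $\rho\ge1$ there is an $N$ such that the following holds with probability at least $1/2$ for a Poisson process $Y$ of intensity one in a square $Q$ of side $N$. There are a partition of $Y$ into possibly empty sets $Y_{\rm red},Y_{\rm blue},Y_1,\dots,Y_q$ and a number $\Delta\ge N$ such that $\sum_l\sqrt{|Y_l|}\ge\rho\Delta$ and, for every $J\subseteq\{1,\dots,q\}$,
$$L\Big(Y_{\rm red}\cup\bigcup_{l\in J}Y_l\Big)+L\Big(Y_{\rm blue}\cup\bigcup_{l\notin J}Y_l\Big)\le L(Y)+\Delta .$$
\end{lemma}

\begin{proof}
Let $s$ be a large multiple of $10$, and put $D=s^{15}$ and $N=D^2$. Implied constants in this proof are absolute. Divide $Q$ into \emph{cells} of side $s$. With probability at least $1-N^2e^{-s^2}\ge1/2$, every cell contains a city and no three cities are collinear. Assume this. A shortest tour of $Y$ then bounds a simple polygon $P$. The interior of $P$ contains no city, and hence no disc of radius larger than $2s$.

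\emph{Cutting into loops.} Let $P'\subseteq P$ be a simple polygon of diameter larger than $D$. Its boundary has three points $v_1,v_2,v_3$ at pairwise distance at least $D/2$, which divide it into three closed arcs. For each arc, consider the points of $P'$ that have a nearest boundary point on that arc. These three closed sets cover $P'$, and each contains its arc. Three closed sets that cover a triangle and contain one side each have a common point; this is a standard form of the Knaster--Kuratowski--Mazurkiewicz lemma. So some disc in $P'$, of radius at most $2s$, touches all three arcs.

Two of the three points, say $v_1$ and $v_2$, are at distance at least $D/4$ from the centre of this disc. Join the touching points on the two arcs that meet at $v_1$. This chord has length at most $4s$ and separates $v_1$ from $v_2$. It cuts $P'$ into two simple polygons of diameter at least $D/4-2s\ge D/5$.

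Repeat this as long as some polygon has diameter larger than $D$. A cut adds at most $8s$ to the total perimeter and every polygon has perimeter at least $2D/5$, so the process stops. We call the boundaries of the final $K$ polygons \emph{loops}. Their diameters lie in $[D/5,D]$ and their total length is at most $L(Y)+8sK$. Assign each city to one loop through it, and write $K=MD^2$.

\emph{Case 1: $M\ge D^{4/5}$.} The grid of spacing $D/10$ in $Q$ is connected, has length $O(D^3)$ and meets every loop. Any set of loops together with two copies of the grid therefore forms a closed walk. Let $Y_{\rm red}=Y_{\rm blue}=\emptyset$, and let $Y_l$ be the cities assigned to loop $l$. We can take $\Delta=O(sMD^2+D^3)$.

Let $m_0$ be a median of the numbers $|Y_l|$. Discard the $\lceil K/2\rceil$ loops with the fewest cities, cover their cities by a tour from (T1), and join everything by the doubled grid. This gives
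$$L(Y)\le L(Y)+8sK-KD/5+O\big(D^3+N\sqrt{Km_0}\big).$$
Since $KD=MD^3$ is much larger than $sK$ and $D^3$, we get $m_0=\Omega(KD^2/N^2)=\Omega(M)$. Hence $\sum_l\sqrt{|Y_l|}=\Omega(M^{3/2}D^2)$. The ratio of this sum to $\Delta$ is $\Omega(\min\{\sqrt M/s,\,M^{3/2}/D\})=\Omega(s^3)$.

\emph{Case 2: $M<D^{4/5}$.} Call two loops adjacent if their distance is at most $3s$. Choose one city in each cell, and call its loop the loop of the cell. The loops of a connected set of cells induce a connected graph. Every loop is adjacent or equal to the loop of some cell, so the whole graph is connected.

Divide $Q$ into $q=D^2/100$ blocks of side $10D$. The \emph{core} of a block is its central square of side $2D$. Let $\mathcal F_l$ be the set of loops of the cells in core $l$. For each row of blocks we form a red group of loops as follows. Take the loops of the row of cells at height $D$ above its lower edge. In each block $l$, follow a central column of cells upwards from this row, and add their loops until just before the first loop in $\mathcal F_l$. Form a blue group in the same way, starting at height $9D$ and going downwards.

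As loops have diameter at most $D$, the red groups, the blue groups and the groups $\mathcal F_l$ are pairwise disjoint. Each group is connected, and each $\mathcal F_l$ is adjacent to a red and to a blue group. Add the remaining loops one at a time to an adjacent group. Let $Y_{\rm red}$, $Y_{\rm blue}$ and $Y_l$ be the cities of the corresponding groups.

Given $J$, join the red loops and the loops of $\mathcal F_l$, $l\in J$, along a spanning forest by doubled segments of length at most $3s$. Every component contains a red group, so the components can be joined along the left side of $Q$ at cost $O(N)$. Do the same for the other loops. We can thus take $\Delta=O(sD^{14/5})$. Since $|Y_l|\ge(2D/s)^2$, we have $\sum_l\sqrt{|Y_l|}\ge D^3/(50s)$, and the ratio is $\Omega(D^{1/5}/s^2)=\Omega(s)$.

In both cases the stated bound on $\Delta$ exceeds $N$, and the ratio exceeds $\rho$ when $s$ is large.
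\end{proof}

\subsection{Postponing heavy groups}

\begin{theorem}\label{thm:sweeps}
$z^*>z_0$.
\end{theorem}

\begin{proof}
Let $a$ be a nondecreasing maximiser for $z_0$. Give each item a rank $\xi$, uniform in $(0,1)$, which is its quantile in decreasing order of $p/w$ with ties broken at random. Define the nondecreasing function $\varphi$ by $k\,\E[w;\xi\le\varphi(u)]=a(u)$. \emph{Rule $u$} packs the items with $\xi\le\varphi(u)$. It yields expected weight $a(u)$ and expected profit $\Pi(a(u))$ per city.

There is an interval $I=[u_0,u_0+\eta]$, $\eta>0$, on which either $0<\varphi<1$ or $\varphi=1$ throughout. Call an item \emph{undecided} if $\varphi(u_0)<\xi\le\varphi(u_0+\eta)$, and \emph{decided} otherwise. Decided items have positive probability, and all rules $u\in I$ treat them alike. The packed weight $w\mathbf 1\{\xi\le\varphi(u_0)\}$ of a decided item is not constant. In the first case it can be zero or positive, and in the second case we use (A2).

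Fix a large $\rho$, take $N$ from Lemma~\ref{lem:split}, and work in the Poisson model. Number the boxes in snake order. If $t/T\notin I$, serve box $t$ along its shortest tour with rule $t/T$. The other $h=\eta T+O(1)$ boxes are swept twice. The first sweep serves an early part of each box and the second sweep a late part, each along its shortest tour. In the $j$th of these boxes we use rule $u_0+\eta j/(2h)$ for the early part and rule $u_0+\eta(h+j)/(2h)$ for the late part.

The parts come from Lemma~\ref{lem:split}. If its event fails, all cities are red and $q=\Delta=0$. A fair coin decides which of $Y_{\rm red}$ and $Y_{\rm blue}$ is early. Let $\omega_l$ be the packed weight of the decided items in $Y_l$. Let $\omega'_l$ be the same quantity for an independent sample of equally many decided items. The group $Y_l$ is late if $\omega_l>\omega_l'$, it is early if $\omega_l<\omega'_l$, and a fair coin settles ties.

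Condition on the positions, on which items are undecided and on the values and ranks of these items. The $q+1$ decisions are then independent and fair. So the undecided items are split evenly in expectation, and the tours of the two parts have the same expected length. By (T2) this length is, unconditionally, at most $(\beta N^2+9N+\E\Delta)/2$. Moreover, if $Y_l$ has $n_l$ decided items, then conditionally
$$\E\big[(\mathbf 1\{Y_l\text{ late}\}-\tfrac12)\,\omega_l\big]=\tfrac14\E|\omega_l-\omega'_l|\ge\sqrt{n_l}/C,$$
by comparing second and fourth moments. Given the positions, $\E\sqrt{n_l}\ge\sqrt{|Y_l|}/C$. Under rule $u$, the early part therefore has expected packed weight $(a(u)/2-g)N^2$ and the late part $(a(u)/2+g)N^2$, where
$$gN^2\ge\rho\,\E\Delta/C\qquad\text{and}\qquad\E\Delta\ge N/2 .$$
Here $C$ does not depend on $\rho$. The total profit from decided items does not depend on the split.

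The boxes are independent and their contributions have bounded variance. By the law of large numbers, the profit divided by $n$ tends to $\int\Pi(a)$. The load while rule $u$ is in use, divided by $n$, tends uniformly to $\tilde y(u)$, where $\tilde y=y$ outside $I$ and
$$\tilde y(u)=y(u)-2g\min\{u-u_0,\;u_0+\eta-u\}\qquad(u\in I).$$
Including the moves between boxes, the distance traveled per unit of $u$ is asymptotically at most $(\beta+e)n$, where $e=(\E\Delta+CN)/N^2\le Cg/\rho$. The capacity is exceeded by at most $o(n)$, which we repair at a loss of $o(n)$ by unpacking the items of smallest ratio. Hence
$$z^*\ge\int\Pi(a)-(\beta+e)\int f(\tilde y)\ge z_0+g\Big(\frac{\beta f'(0)\eta^2}{2}-\frac{C}{\rho}\Big),$$
which exceeds $z_0$ for large $\rho$.
\end{proof}

\section{Routes Chosen Without the Items}\label{sec:blind}
We do not claim that $z_0$ bounds the routes in Theorem~\ref{thm:main}(a), since they can exploit fluctuations of the map. Instead, we pass from such routes to the full problem by revealing the items one box at a time, as in Lindeberg's replacement method.

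\subsection{A relaxation with prices}
Each city is either \emph{hidden} or \emph{revealed}. A hidden city $i$ has the profit function $\Pi_i=\Pi$. For a revealed city, $\Pi_i(a)$ is the best profit of a fractional selection of its items of weight at most $a$. Extend $f$ beyond $c$ by its tangent, and put $\bar f=f(\max\{c,2k\})$.

A \emph{plan} $\sigma$ consists of a route and an amount $a_i\in[0,k]$ for each city. Let $A_t$ be the amount carried on edge $t$, and let $A$ be the total amount. The value of the plan is
$$V(\sigma)=\sum_i\Pi_i(a_i)-\sum_t f(A_t/n)\,d_t-\frac{((A-cn)^+)^2}{\sqrt n}.$$
Let $U=\max_\sigma V(\sigma)$. We write $U^{\rm hid}$ if all cities are hidden and $U^{\rm rev}$ if all are revealed. The \emph{price} of the city $i$ at stop $t(i)$ is the derivative of the subtracted terms with respect to $a_i$:
$$\Lambda_i(\sigma)=\frac1n\sum_{t\ge t(i)}f'(A_t/n)\,d_t+\frac{2(A-cn)^+}{\sqrt n}.$$
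Along a stretch of length $\ell$, the price decreases by at least $f'(0)\ell/n$. Every route has length $O(n^{3/2})$, so prices are $O(n^{-1/2})$-Lipschitz in each amount. Consequently, replacing $a_i$ by $a'_i$ at $J$ cities changes the subtracted terms by
\begin{equation}\label{eq:taylor}
\sum_i\Lambda_i(\sigma)(a'_i-a_i)+O(J^2n^{-1/2}).
\end{equation}

For $\theta\ge0$ let $r_i(\theta)=\sum(p-\theta w)^+$, summed over the items of city $i$, and let $m(\theta)=\E r_i(\theta)$. The maximum of $\Pi_i(a)-\theta a$ over $a\in[0,k]$ is $r_i(\theta)$ for a revealed city and $m(\theta)$ for a hidden one.

\begin{lemma}\label{lem:optimal}
Every optimal plan has the following properties.
\begin{itemize}
\item[(i)] The amount $a_i$ maximises $\Pi_i(a)-\Lambda_ia$.
\item[(ii)] The route has length $O(n)$, the total amount is at most $cn+O(\sqrt n)$, and all prices are at most a constant $\bar\Lambda$.
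\item[(iii)] Hidden cities $i,j$ satisfy $|m(\Lambda_i)-m(\Lambda_j)|\le2\bar f|x_i-x_j|+O(n^{-1/2})$.
\end{itemize}
Furthermore, $U^{\rm rev}\le\OPT+o(n)$, and $\E[B(\pi)\mid\text{positions}]\le U^{\rm hid}$ for every route $\pi$.
\end{lemma}

\begin{proof}
Statement (i) is the first order condition. The length bound follows by comparison with an empty shortest route. If $A>cn$, then (i) gives
$$2kn\ge\sum_i\Pi_i(a_i)\ge\sum_i\Lambda_ia_i\ge cn\cdot2(A-cn)/\sqrt n,$$
and the rest of (ii) follows.

For (iii), set $a_i=0$. By (i) and \eqref{eq:taylor} this loses $m(\Lambda_i)+O(n^{-1/2})$. Move $i$ directly behind $j$, at a cost of at most $2\bar f|x_i-x_j|$. Edges have length $O(\sqrt n)$, so the new price of $i$ is $\Lambda_j+O(n^{-1/2})$. The best amount at this price earns $m(\Lambda_j)-O(n^{-1/2})$. Optimality and symmetry in $i,j$ give (iii).

Take an optimal plan for $U^{\rm rev}$, and pack each item independently with probability $1-n^{-1/4}$ times its fraction. By Hoeffding's inequality, w.h.p.\ the profit and all loads are within $n^{2/3}$ of their means. By (ii), the packing is then feasible and loses $o(n)$.

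Finally, fix the positions and $\pi$, and let $a_i$ be the expected weight that an optimal packing takes at $i$. Then $A\le cn$, and the expected profit at $i$ is at most $\Pi(a_i)$. By Jensen's inequality, the expected travel cost is at least that of the plan.
\end{proof}

We now work in the Poisson model. For a fixed set $\mathcal S$ of boxes, let $U_{\mathcal S}$ be the optimum when exactly the cities in these boxes are revealed. For a box $Q\notin\mathcal S$ let
$$G_Q=\E[\,U_{\mathcal S\cup\{Q\}}\mid\text{positions, items in }\mathcal S\,]-U_{\mathcal S}.$$
We compare two prices by
$$\psi(\theta,\theta')=\E\big|(r_i(\theta)-m(\theta))-(r_i(\theta')-m(\theta'))\big| .$$
This is a pseudometric. As $r_i$ is monotone, $\psi(\theta,\theta')\le2|m(\theta)-m(\theta')|\le2k|\theta-\theta'|$.

\begin{lemma}\label{lem:tie}
Let $Q\notin\mathcal S$ contain $J$ cities. Then $G_Q\ge-O(J^2n^{-1/2})$. If $\sigma$ is optimal for $U_{\mathcal S}$, $\sigma'$ is any plan and $i$ is a city of $Q$, then
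$$G_Q\ge\tfrac12\psi\big(\Lambda_i(\sigma),\Lambda_i(\sigma')\big)-\big(V(\sigma)-V(\sigma')\big)-O(J^2n^{-1/2}).$$
\end{lemma}

\begin{proof}
After revealing $Q$, give each of its cities the best amount at its price in $\sigma$. By \eqref{eq:taylor}, the new value is at least $V(\sigma)+Z-O(J^2n^{-1/2})$, where $Z=\sum_{l\in Q}(r_l-m)(\Lambda_l(\sigma))$ has mean zero. The same holds for $\sigma'$ with a corresponding sum $Z'$, and we may take the better plan. Now $\E\max\{Z,Z'\}=\frac12\E|Z-Z'|$. The terms of $Z-Z'$ are independent and centred, so $\E|Z-Z'|$ is at least the expected absolute value of the term for $i$.
\end{proof}

\begin{lemma}\label{lem:exception}
There is a number $\theta^*$ such that $m(\theta')>m(\theta)$ and $\psi(\theta,\theta')=0$ imply $\theta'=\theta^*$.
\end{lemma}

\begin{proof}
The hypotheses imply $\theta'<\theta$. Since the items of a city are independent and identically distributed, they also imply that
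$$(p-\theta'w)^+-(p-\theta w)^+=\min\{(p-\theta'w)^+,\,(\theta-\theta')w\}$$
almost surely equals a constant $\kappa>0$. Let $w_0$ be the essential infimum of $w$. Then $(\theta-\theta')w_0\ge\kappa$, so $p=\theta'w+\kappa$ almost surely on $\{w>w_0\}$. By (A2), this event has positive probability and $w$ is not constant on it. Hence $\mu$ determines the slope $\theta'$.
\end{proof}

\subsection{Mixed boxes}
Given $\epsilon>0$, call a box $Q$ with city set $Y$ \emph{regular} if
\begin{itemize}
\item $(1-\epsilon)N^2\le|Y|\le(1+\epsilon)N^2$,
\item $L(Y)\ge(\beta-\epsilon)N^2+9N$, and
\item at most $3N^2$ cities lie within distance $1$ of $Q$, including those of $Y$.
\end{itemize}
Given also $\epsilon'>0$, call $Q\notin\mathcal S$ \emph{mixed} if it is regular and $\psi(\Lambda_i,\Lambda_j)\ge\epsilon'$ for two of its cities in some optimal plan. We show that beating a single sweep requires many mixed boxes, and that it pays to reveal a box that is likely to be mixed.

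\begin{lemma}\label{lem:unmixed}
For every $\gamma>0$ there are $\epsilon,\epsilon'>0$ and $N$ such that the following holds w.h.p., uniformly over $\mathcal S$ with $|\mathcal S|\le\epsilon T$. If at most $\epsilon T$ boxes are mixed, then $U_{\mathcal S}\le(z_0+\gamma)n$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be small. By (T1), we can choose $N$ such that each box is regular with probability at least $1-\epsilon/2$. W.h.p.\ at most $\epsilon T$ boxes are not regular, there are at most $(1+\epsilon)TN^2$ cities, and (T3) holds for $\alpha=\epsilon/(2k)$ and $\alpha=\epsilon/(2N^2)$. Assume this, and fix an optimal plan.

The cities whose price is within $\zeta$ of $\theta^*$ lie on a stretch of length at most $2\zeta n/f'(0)$. By (T3), there are at most $\epsilon T$ of them for a suitable $\zeta=\zeta(\epsilon,N)>0$. Put $\lambda=f'(0)(\epsilon/(2k))^{3/2}/8$. By Lemma~\ref{lem:exception} and compactness, there is an $\epsilon'>0$ such that
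\begin{equation}\label{eq:compact}
|m(\theta)-m(\theta')|\ge\lambda\epsilon/4\quad\Longrightarrow\quad\psi(\theta,\theta')\ge\epsilon'
\end{equation}
for all $\theta,\theta'\in[0,\bar\Lambda]$ at distance at least $\zeta$ from $\theta^*$.

Call a box \emph{good} if it is hidden, regular and not mixed, and has no price within $\zeta$ of $\theta^*$. At most $4\epsilon T$ boxes are not good, and they contain at most $6\epsilon n$ cities. Let $ny_i$ be the amount collected in good boxes up to and including city $i$.

We claim that $y_j-y_i<\epsilon$ for cities $i,j$ of the same good box. Otherwise, at least $\epsilon n/(2k)$ hidden cities after $i$ and up to $j$ have an amount of at least $\epsilon/4$. Let $l$ be the first of them. By (T3), $\Lambda_l-\Lambda_j\ge\lambda$. Lemma~\ref{lem:optimal}(i) gives
$$m(\Lambda_j)\ge\Pi(a_l)-\Lambda_ja_l=m(\Lambda_l)+(\Lambda_l-\Lambda_j)a_l\ge m(\Lambda_i)+\lambda\epsilon/4 .$$
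By \eqref{eq:compact} the box is mixed, a contradiction.

Order the good boxes by their first visited cities. For a good box $Q$, let $y_Q$ be the value $y_i$ of its first city and $A_Q$ its total amount. Give the good boxes consecutive subintervals of $[0,1]$ of length $N^2/n$. Put $a(u)=A_Q/N^2$ on the interval of $Q$, and $a(u)=0$ on the remainder, which has length at most $4\epsilon+o(1)$. By the claim, $y(u)=\int_0^ua$ is at most $y_Q+\epsilon$ on the interval of $Q$.

By (T2), the vehicle travels at least $(\beta-\epsilon)N^2$ inside $Q$ with load at least $ny_Q$. By concavity, the profit in $Q$ is at most $(1+\epsilon)N^2\Pi(A_Q/N^2)$. Therefore
$$U_{\mathcal S}/n\le\int_0^1\big(\Pi(a)-\beta f(y)\big)+C\epsilon .$$
As $y(1)\le c+o(1)$, multiplying $a$ by $1-o(1)$ makes it feasible for $z_0$. Thus $U_{\mathcal S}/n\le z_0+C\epsilon+o(1)$, and we choose $\epsilon<\gamma/C$.
\end{proof}

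\begin{lemma}\label{lem:mixed}
For fixed $\epsilon,\epsilon',N$ there is a $c_1>0$ such that, uniformly over $\mathcal S$ and $Q\notin\mathcal S$,
$$\E G_Q\ge c_1\Pr(Q\text{ is mixed})-O(n^{-1/2}).$$
\end{lemma}

\begin{proof}
Consider an instance in which $Q$ is mixed, as witnessed by the cities $i,j$ and a plan. We slide $i$ towards $j$. For $t\in[0,1]$, let $V(\sigma,t)$ be the value of a plan $\sigma$ when $i$ is placed at $x(t)=x_j+t(x_i-x_j)$. Up to a constant,
$$V(\sigma,t)=-f_1|x(t)-v_1|-f_2|x(t)-v_2|,$$
where $v_1,v_2$ are the stops next to $i$ and $0\le f_1,f_2\le\bar f$. Let
$$\Phi(t)=2\bar f\sum_v|x(t)-v|+2\bar fN^2t^2,$$
where $v$ ranges over the other stops within distance $1$ of $Q$. For a stop $v$ further away, $|x(t)-v|$ has second derivative at most $2N^2$. Hence $V(\sigma,t)+\Phi(t)$ is convex in $t$ for every plan. As $Q$ is regular, it is also $K$-Lipschitz with $K=CN^3$.

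Let $H$ be a large integer. For $0\le s\le H$, let $X^s_{ij}$ be the instance with $t=s/H$ and let $\sigma_s$ be optimal for it, where $\sigma_H$ is the witness. Put $u_s=V(\sigma_s,s/H)+\Phi(s/H)$, so that $|u_{s+1}-u_s|\le K/H$. Let $e_s$ be the amount by which $\sigma_s$ misses the optimum of $X_{ij}^{s+1}$. For $1\le s<H$, convexity and the optimality of $\sigma_{s-1}$ give
$$V\big(\sigma_s,\tfrac{s+1}H\big)+\Phi\big(\tfrac{s+1}H\big)\ge2u_s-u_{s-1}.$$
So $e_s\le u_{s+1}-2u_s+u_{s-1}$, and this telescopes to $\sum_{s=1}^{H-1}e_s\le2K/H$.

Let $\psi_s=\psi(\Lambda_i(\sigma_s),\Lambda_j(\sigma_s))$, computed in $X^s_{ij}$. Then $\psi_H\ge\epsilon'$, whereas $\psi_1\le6\bar fN/H+o(1)$ by Lemma~\ref{lem:optimal}(iii). Moving $i$ changes the prices of a fixed plan by $o(1)$. Apply Lemma~\ref{lem:tie} in $X^{s+1}_{ij}$ to $\sigma_{s+1}$ and $\sigma_s$, once for $i$ and once for $j$. Averaging and the triangle inequality give
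$$G_Q(X_{ij}^{s+1})\ge\tfrac14(\psi_{s+1}-\psi_s)-e_s-o(1).$$
For a suitable constant $H$ and large $n$, it follows that $\sum_{s=2}^HG_Q(X^s_{ij})\ge\epsilon'/8$.

Now condition on everything outside $Q$ and on the number $J\le3N^2$ of its cities. Their positions are uniform in $Q^J$. For fixed $i,j$ and $s\ge2$, passing to $X^s_{ij}$ maps $Q^J$ injectively into itself, with Jacobian $(s/H)^2\ge H^{-2}$. The conditional expectation of $G_Q^+(X_{ij}^s)$ is therefore at most $H^2$ times that of $G_Q^+$. Summing over $i,j,s$ gives
$$\tfrac{\epsilon'}8\Pr(Q\text{ is mixed})\le9N^4H^3\,\E G_Q^+ .$$
Finally, $\E G_Q\ge\E G_Q^+-O(n^{-1/2})$ by Lemma~\ref{lem:tie}.
\end{proof}

\subsection{Revealing the boxes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:sweeps}, $\gamma=(z^*-z_0)/4$ is positive. Take $\epsilon,\epsilon',N$ from Lemma~\ref{lem:unmixed}. We first show that, in the Poisson model,
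\begin{equation}\label{eq:gap}
\E U^{\rm hid}\le(z^*-4\delta_0)n
\end{equation}
for some $\delta_0>0$ and all large $n$. We may assume $\E U^{\rm hid}\ge(z_0+3\gamma)n$, as otherwise \eqref{eq:gap} holds with $4\delta_0=\gamma$.

Start with $\mathcal S=\emptyset$ and add one box at a time. By Lemma~\ref{lem:tie}, a step lowers $\E U_{\mathcal S}$ by at most $O(n^{-1/2})$. Hence $\E U_{\mathcal S}\ge(z_0+2\gamma)n$ throughout. Since $U_{\mathcal S}\le2kn$, the event $U_{\mathcal S}>(z_0+\gamma)n$ has probability at least a constant $c_2>0$.

As long as $|\mathcal S|\le\epsilon T$, Lemma~\ref{lem:unmixed} shows that the expected number of mixed boxes is at least $c_2\epsilon T/2$. Some fixed box is thus mixed with probability at least $c_2\epsilon/2$, and we add this box next. By Lemma~\ref{lem:mixed}, each of these steps raises $\E U_{\mathcal S}$ by a positive constant. Afterwards we add the remaining boxes in any order. This gives $\E U^{\rm rev}\ge\E U^{\rm hid}+\Omega(n)$, and \eqref{eq:gap} follows from Lemma~\ref{lem:optimal} and Theorem~\ref{thm:limit}.

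The bounds in (T4) also hold for $U^{\rm hid}$. In the original model we therefore have, w.h.p., $U^{\rm hid}\le(z^*-3\delta_0)n$ and $\OPT\ge(z^*-\delta_0)n$. Condition on the positions and on $\mathcal R$. Changing one item changes $B(\pi)$ by at most $1$, since this item can be left behind. By Lemma~\ref{lem:optimal} and the bounded differences inequality~\cite{BLM},
$$\Pr\big(B(\pi)>U^{\rm hid}+\delta_0n\big)\le e^{-2\delta_0^2n/k}.$$
A union bound over $\mathcal R$ proves (a) for every $\delta\le\min\{\delta_0,\delta_0^2/k\}$.
\end{proof}

\section{Nearly Shortest Routes}\label{sec:short}
The set of nearly shortest routes depends only on the positions, so it remains to bound its size. Aldous~\cite{Aldous} conjectured that these routes share almost all their edges, and Chatterjee and Ray~\cite{CR} study a much narrower range of lengths. A crude count suffices for us. The proof imitates the integration by parts used for spin glasses.

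\begin{lemma}\label{lem:count}
For every $\epsilon>0$ there is an $\eta>0$ such that w.h.p.\ at most $e^{\epsilon n}$ routes have length at most $L^*+\eta n$.
\end{lemma}

\begin{proof}
We count undirected tours $\tau$, which loses only a factor of two. Let $L_\tau$ be the length of $\tau$. For $b\ge1$ put $Z_b=\sum_\tau e^{-bL_\tau}$. Given the positions, draw $\tau$ and $\tau'$ independently with probabilities $e^{-bL_\tau}/Z_b$, and write $\langle\cdot\rangle$ for the average over these draws.

Integrating over the cities in the order of the tour gives $\E Z_{1/2}\le n!\,(8\pi/n)^n$, and $Z_1\ge e^{-L^*}\ge e^{-Cn}$. By convexity of $\log Z_b$,
$$\E\langle L_\tau\rangle\le2\,\E(\log Z_{1/2}-\log Z_1)\le Cn .$$
By symmetry, the total length $\ell_i$ of the two edges of $\tau$ at city $i$ has mean at most $C$.

Let $\nabla$ be the gradient with respect to $x_i$, and let $\varrho_i$ be the distance from $x_i$ to the nearest other stop. The vector $\nabla L_\tau$ is the sum of the unit vectors from the two neighbours of $i$ towards $x_i$. The Laplacian satisfies $\nabla^2L_\tau\le2/\varrho_i$, and $\E[1/\varrho_i]\le C$. Moreover, $|\nabla\log Z_b|\le2b$ and
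$$\nabla^2\log Z_b=\tfrac{b^2}2\big\langle|\nabla L_\tau-\nabla L_{\tau'}|^2\big\rangle-b\big\langle\nabla^2L_\tau\big\rangle .$$
Apply the divergence theorem in $x_i$ to the square, with vanishingly small discs around the other stops removed. The mean of the left-hand side is at most $8b/\sqrt n$. Hence
\begin{equation}\label{eq:grad}
\E\big\langle|\nabla L_\tau-\nabla L_{\tau'}|^2\big\rangle\le C/b .
\end{equation}

Let $J_i$ and $J'_i$ be the unordered pairs of neighbours of $i$ in $\tau$ and $\tau'$. Fix $\alpha\in(0,1/2)$. For a large constant $r$, all these neighbours lie within distance $r$ of $x_i$, except with probability $\alpha/3$. The number of cities within this distance has bounded mean. Unless $x_i$ is within distance $r$ of the boundary, their directions are independent and uniform, so different pairs almost surely give different sums of unit vectors. There is thus a $\kappa>0$ such that, for large $n$, all these sums are at least $\kappa$ apart, except with probability $\alpha/3$. Neither $r$ nor $\kappa$ depends on $b$. By \eqref{eq:grad}, we can fix $b$ such that $\Pr(J_i\ne J'_i)\le\alpha$ for large $n$.

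Put $g_j=(1+|x_i-x_j|)^{-3}$ and $\Gamma=1+\sum_{j\ne i}g_j$, so that $\E\Gamma\le C$. Give mass $1-\alpha$ to $J_i'$ and mass $\alpha g_jg_l/\Gamma^2$ to every other pair $\{j,l\}$. The total mass is at most one. By Gibbs' inequality, the entropy of $J_i$ given the positions has mean at most
$$\log\tfrac1{1-\alpha}+\E\big\langle\mathbf 1\{J_i\ne J'_i\}\big(\log\tfrac1\alpha+6\log(1+\ell_i)+2\log\Gamma\big)\big\rangle\le C\sqrt\alpha,$$
where we used the Cauchy--Schwarz inequality. The pairs $J_i$ determine $\tau$, and the entropy of $\tau$ is $\log Z_b+b\langle L_\tau\rangle$. Therefore $\E(\log Z_b+bL^*)\le C\sqrt\alpha\,n$.

Inserting city $i$ multiplies $Z_b$ by a factor between $e^{-2b\varrho_i}$ and $n$, and it changes $L^*$ by at most $2\varrho_i$. By the Efron--Stein inequality, $\log Z_b+bL^*$ has variance $O(n\log^2n)$. The number of tours of length at most $L^*+\eta n$ is at most $Z_be^{b(L^*+\eta n)}$, and so w.h.p.\ at most $\exp((C\sqrt\alpha+b\eta)n)$. Choose first $\alpha$ and then $\eta$ small.
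\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:count} with $\epsilon$ equal to the constant from part (a). Let $\mathcal R$ be the set of routes of length at most $L^*+\eta n$ if it satisfies the bound of the lemma, and let $\mathcal R$ be empty otherwise. Part (a) applies to $\mathcal R$. As $L^*\le Cn$, part (b) follows after decreasing $\delta$.
\end{proof}

The last statement shows that the loss need not be small.

\begin{proposition}\label{prop:large}
For all $v_{max}>v_{min}>0$ and $\epsilon>0$, there are $k,c,R$, a distribution $\mu$ satisfying (A2) and a $\delta>0$ such that, for the cost \eqref{eq:speed}, the routes in Theorem~\ref{thm:main}(a) and (b) w.h.p.\ achieve at most an $\epsilon$ fraction of the optimal gain.
\end{proposition}

\begin{proof}
Let $k=1$ and let $c$ be small. Let $w$ be uniform in $[1/2,1]$. Independently, let $p=1$ with probability $c$ and $p=c^2$ otherwise. Put $R=R_0\sqrt c$. After an empty shortest tour, the vehicle can collect $cn-o(n)$ items of profit one along a tour of length $O(\sqrt c\,n)$. If $R_0$ is small in terms of $v_{min}$, this gains at least $cn/2$.

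On any route, (T3) shows that an item packed before the last $\lceil c^{1/4}n\rceil$ cities is carried over a distance of at least $c^{3/8}n/8$. As $f'(0)$ is of order $c^{-1/2}$, this costs more than $1$ when $c$ is small. The gain of the route is thus at most the total profit in these last cities. For a fixed route, this profit exceeds $2c^{5/4}n$ with exponentially small probability. A union bound and Lemma~\ref{lem:count} bound the fraction by $4c^{1/4}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For uniformly random cities and independent items satisfying (A2), the interaction between routing and packing affects the optimum of the TTP at leading order, however weakly the load slows the vehicle. Exact packing cannot make up for a route that ignores the items or stays close to the shortest length. An asymptotically optimal algorithm has to choose its route with the items in view and has to accept a tour that is longer by a constant factor. Our results are asymptotic and do not quantify the loss on benchmark instances. Determining the order of $\delta$ as $v_{min}$ approaches $v_{max}$ remains open.

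\end{document}
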